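\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newdefinition{rmk}{Remark}[section]
\newdefinition{exa}{Example}[section]
\newenvironment{prf}{\noindent\textit{Proof.} }{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\cA{\mathcal A}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Two conditional moments at one fixed time step identify a scalar
diffusion with Ornstein--Uhlenbeck-like tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scalar diffusion, reflected or not, is observed with an arbitrary fixed
time step $h>0$. Its drift $b$ and diffusion coefficient $\sigma>0$ are unknown
smooth functions. At $+\infty$ we require $b\sim-\kappa x^p$ and
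$\sigma^2\sim 2cx^q$, with power-saving remainders in all derivatives, for some
unknown $\kappa,c>0$, $p\le1$ and $q<3p-1$. We prove that within this class the
one-step conditional mean and variance determine $b$ and $\sigma$, and that so
do the conditional mean and the invariant density. No smallness or shape
condition is imposed. For stationary reflected models in this class with fixed
exponents and a smooth, non-redundant parametrization by a compact set,
finitely many ergodic moments then give strongly consistent and asymptotically
normal estimators of all parameters.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $W$ be a standard Brownian motion on a filtered probability space, and
consider the diffusion reflected at zero
\begin{equation}\label{e:sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+dL_t,\qquad X_t\ge0,
\end{equation}
where $L$ is continuous, nondecreasing, and grows only when $X=0$. The choice
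$b(x)=\kappa(\theta-x)$ with constant $\sigma$ gives the reflected
Ornstein--Uhlenbeck (ROU) process. We observe $X$ at the times $0,h,2h,\dots$,
and $h$ is fixed.

For the ROU process, Hu, Lee, Lee and Song \cite{HLLS} estimated the drift from
moments of the invariant law. That law is unchanged when time is rescaled, so it
cannot give all the parameters. Hu and Xi \cite{HX} added the moment
$\EE X_0X_h$. They obtained consistency and asymptotic normality provided that a
certain derivative does not vanish, which they checked numerically. Their
proviso reflects the basic difficulty of moment methods at a fixed step. The
moments depend on the coefficients through a parabolic equation, and one has to
know that the moment equations have only one solution.

This paper treats that question when $b$ and $\sigma$ are unknown
\emph{functions}. Put $a=\sigma^2/2$. The natural data are
\begin{equation}\label{e:data}
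\mu(x)=\EE_xX_h,\qquad v(x)=\mathrm{Var}_xX_h,\qquad
\pi(x)\propto\frac1{a(x)}\exp\int^x\frac ba ,
\end{equation}
where $\pi$ is the invariant density if $X$ is ergodic.

The full transition kernel is known to determine a stationary scalar diffusion
\cite{HST,GHR}; see \cite{Nickl} for higher dimensions. Many procedures, however,
use only \eqref{e:data}. Gaussian quasi-likelihood and quadratic martingale
estimating functions are built from $\mu$ and $v$, and their general theory at
fixed $h$ takes identifiability and a rank condition as hypotheses
\cite{BS,Sor}. In physics the same information is called the first two
finite-time Kramers--Moyal coefficients, and it is inverted numerically
\cite{Lade,HF}. If the drift is affine and there is no reflection, then $\mu$ is
explicit and $(\mu,\pi)$ gives both coefficients \cite{AS}.

For a nonlinear drift one has to recover the coefficients of a parabolic equation
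from final values. The classical global results on such problems use monotonicity
in time \cite{Isakov}, lateral Cauchy data \cite{Klib}, or knowledge of the
coefficient on an interval \cite{BI}. None of these is available here, and final
values alone can fail to determine a source or a potential \cite{Isakov,CK}. See
also \cite{LL} for recent work on a single diffusivity and \cite{EHJT} for a
related existence problem. We know of no earlier global uniqueness theorem for
the pair $(b,\sigma)$ from the data \eqref{e:data} with nonlinear drift and
arbitrary $h$.

Our assumption concerns only the right tail. Write $f\in S^m$ if $f$ is smooth
for large $x$ and $f^{(k)}(x)=O(x^{m-k})$ as $x\to+\infty$, for every $k\ge0$. We
assume that for some constants $\kappa,c,\delta>0$,
\begin{equation}\label{e:tail}
b+\kappa x^p\in S^{p-\delta},\qquad a-cx^q\in S^{q-\delta},\qquad
p\le1,\quad q<3p-1 .
\end{equation}
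None of these constants need be known. The ROU process has $p=1$ and $q=0$. On
any given bounded set, $b$ and $\sigma>0$ may be arbitrary smooth functions.
Theorem \ref{t:main} states that \emph{in this class, for every $h>0$, each of
the pairs $(\mu,v)$ and $(\mu,\pi)$ determines $b$ and $\sigma$}. It also covers
diffusions without reflection.

The idea is as follows. If two diffusions have the same data, the difference of
their moment functions vanishes at $t=0$ and at $t=h$. We divide this difference
by a Wronskian matrix, which is invertible by the formula of Karlin and McGregor
\cite{KM}, and differentiate in $t$. This gives a \emph{time-periodic} solution
of a homogeneous parabolic inequality. Dividing and differentiating is the device
of Bukhgeim and Klibanov \cite{BK}, and the equality of the two end values is
also used in \cite{Klib}. The new point is that mean reversion replaces lateral
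data. Heuristically, the time of descent from infinity has mean
$\int^\infty dx/|b|$ and variance $\int^\infty\sigma^2|b|^{-3}dx$. Under
\eqref{e:tail} the mean is infinite, so the periodic solution tends to zero at
infinity. The variance is finite, so noise cannot erase a periodic signal on its
way there. We make this rigorous by a Carleman estimate. A variance condition of
this kind governs tail $\sigma$-fields of diffusions \cite{FO}, and the noiseless
analogue of our result is the uniqueness of a regular flow with a given time-one
map \cite{Sz}.

Section \ref{s:uniq} proves uniqueness together with its infinitesimal version.
Section \ref{s:est} constructs ergodic estimators. Section \ref{s:ex} gives
examples, one of which shows that the infinitesimal version fails at $p=1$,
$q=2$. We make no claim for bounded state spaces, superlinear drift at $+\infty$
or higher dimensions, and we prove no nonparametric rate.

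\section{Uniqueness for the moment equations}\label{s:uniq}
The state space $I$ is either $[0,\infty)$, with reflection as in \eqref{e:sde},
or an interval $(l,\infty)$, $l\ge-\infty$, which the unreflected diffusion never
leaves. We call $X$ \emph{admissible} if $b,\sigma\in C^\infty(I)$, $\sigma>0$,
\eqref{e:tail} holds, and $\sup_{t\le h}\EE_xX_t^2\le C(1+x^2)$. The last
condition is automatic in the reflected case. A prime denotes $\partial_x$. Put
\[
\cA=a\partial_x^2+b\partial_x,\qquad u_j(t,x)=\EE_xX_t^j,\qquad
\ell=\frac{\pi'}\pi=\frac{b-a'}a .
\]
By the strong Markov property and local parabolic regularity \cite{LSU}, $u_1$ and
$u_2$ are smooth on $[0,h]\times\operatorname{int}I$ and solve
$\partial_tu_j=\cA u_j$.

For a function of $(t,x)$, $f\in S^m$ means that
$\partial_t^i\partial_x^kf=O(x^{m-k})$ uniformly in $t\in[0,h]$, for all $i,k$.
For vectors and matrices this is understood entrywise, and
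$S^{-\infty}=\bigcap_mS^m$. After decreasing $\delta$ we may assume
\begin{equation}\label{e:delta}
q\le3p-1-\delta,\qquad\text{and}\qquad \delta\le1-p\ \text{ if }p<1 .
\end{equation}
In particular $q-1\le p-\delta$. Let $\kappa_0=\kappa$ if $p=1$ and $\kappa_0=0$
if $p<1$. Then $\cA_1=\cA+\kappa_0x\partial_x$ maps $S^m$ into $S^{m-\delta}$,
while the operators
\[
Tf(t,x)=f(e^{-\kappa_0t}x),\qquad
\mathcal IG(t,x)=\int_0^tG(s,e^{-\kappa_0(t-s)}x)\,ds
\]
preserve $S^m$. We start with two lemmas on the functions $u_j$.

\begin{lem}\label{l:sym}
Let $U$ be smooth and of polynomial growth on $[0,h]\times[x_1,\infty)$. If
$U(0,\cdot)=f\in S^m$ and $(\partial_t-\cA)U=G\in S^m$, then
$U-Tf-\mathcal IG\in S^{m-\delta}$.
\end{lem}

\begin{prf}
Let $\rho=U-\sum_{i=0}^n(\mathcal I\cA_1)^i(Tf+\mathcal IG)$. For large $x$ we
have $\rho(0,x)=0$, and $(\partial_t-\cA)\rho\in S^{-\nu}$ with
$\nu=(n+1)\delta-m$. For each real $s$, $|\cA x^s|\le C_sx^s$ for large $x$. Take
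$s$ larger than the order of growth of $\rho$. On a half-line $x\ge x_2$, the
maximum principle gives $|\rho|\le e^{Kt}(Kx^{-\nu}+\epsilon x^s)$ for a large
$K$ and all $\epsilon>0$. Hence $\rho=O(x^{-\nu})$.

Near a point $(\bar t,\bar x)$ substitute $t=\bar t+\lambda s$ and
$x=\bar x(1+\lambda\xi)$, where $\lambda=\bar x^{\,q-2}$. The equation becomes
uniformly parabolic, with coefficients bounded in every $C^k$ independently of
$\bar x$. The local Schauder estimates, including those up to the initial line,
give
\[
\partial_t^i(x\partial_x)^k\rho=O\big(x^{-\nu+(i+k)(2-q)}\big).
\]
For given $i,k$, choose $n$ so that this exponent is at most $m-\delta$. Every
term of the sum other than the first lies in $S^{m-\delta}$, and the lemma
follows.
\end{prf}

We apply the lemma to $u_j$, and also to $u_1-x$ when $p<1$. This gives
\begin{equation}\label{e:asym}
u_j-e^{-j\kappa_0t}x^j\in S^{j-\delta},\qquad
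x-\mu(x)\sim\begin{cases}(1-e^{-\kappa h})x,&p=1,\\ \kappa hx^p,&p<1.\end{cases}
\end{equation}

\begin{lem}\label{l:wr}
On $[0,h]\times\operatorname{int}I$ we have $u_1'>0$ and
$u_1'u_2''-u_1''u_2'>0$.
\end{lem}

\begin{prf}
Run $n\in\{2,3\}$ independent copies $X^i$ of $X$ from $x_1<\dots<x_n$, and let
$\tau$ be the first time two of them meet. The Karlin--McGregor formula \cite{KM},
which holds because the copies are continuous and jointly strong Markov, gives
\[
\det\big(u_{j-1}(t,x_i)\big)_{i,j\le n}
=\EE\Big[\prod_{i<j}(X^j_t-X^i_t);\ \tau>t\Big]\ge0 .
\]
With $n=2$ we get $u_1'\ge0$. Each $u_j'$ solves
$\partial_tV=aV''+(a'+b)V'+b'V$, and $u_1'(0,\cdot)=1$. So $u_1'>0$ by the strong
maximum principle.

With $n=3$ we see that $u_2(t,\cdot)$ is a convex function of $u_1(t,\cdot)$.
Thus $\varrho=u_2'/u_1'$ satisfies $\varrho'\ge0$. Since
$\partial_t\varrho=a\varrho''+(a'+b+2au_1''/u_1')\varrho'$, the function
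$\varrho'$ also solves a linear homogeneous parabolic equation. Its initial value
is $2$, so $\varrho'>0$.
\end{prf}

Let $J=(x_0,\infty)\subset I$, with $x_0\ge-\infty$. The next two lemmas concern a
smooth vector function $z$ on $[0,h]\times J$ which satisfies
\begin{equation}\label{e:z}
\partial_tz=\cA z+M_1z'+M_0z+F,\qquad z(0,\cdot)=z(h,\cdot)=0 .
\end{equation}
Here $M_1,M_0$ are smooth matrix functions of $(t,x)$, and $F$ depends on $x$
only. Put $\zeta=\partial_tz$. Then $z(t,\cdot)=\int_0^t\zeta\,ds$ and
\begin{equation}\label{e:zeta}
\begin{gathered}
(\partial_t-\cA)\zeta=M_1\zeta'+M_0\zeta+(\partial_tM_1)z'+(\partial_tM_0)z,\\
\zeta(0,\cdot)=F=\zeta(h,\cdot).
\end{gathered}
\end{equation}

\begin{lem}\label{l:decay}
In \eqref{e:z}, let $z\in S^m$ for some $m$, $F\in S^{-\delta}$,
$M_1\in S^{2p-1-\delta}$ and $M_0\in S^{p-1-\delta}$. Then $z\in S^{-\infty}$.
\end{lem}

\begin{prf}
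For large $x$ we have $z=\mathcal I\big((\cA_1+M_1\partial_x+M_0)z+F\big)$. The
operator acting on $z$ lowers the order by $\delta$, so iteration gives
$z\in S^{-\delta}$. Hence $\zeta\in S^{-\delta}$.

Let $y=\int^x\xi^{-p}d\xi$ and $D=\partial_y=x^p\partial_x$. As $p\le1$, every
$D^k\zeta$ is bounded for large $x$, and $x$ changes by a bounded factor on a
$y$-interval of length one. By \eqref{e:delta}, $q-2p\le p-1-\delta$. Therefore
\eqref{e:zeta} gives
\[
|\partial_t\zeta-b\zeta'|\le Cx^{p-1-\delta}E(x),\qquad
E(x)=\sum_{k=0}^2\sup_t|D^k\zeta(t,x)| .
\]
Extend $\zeta$ with period $h$ in $t$. By \eqref{e:zeta} the extension is
continuous and piecewise smooth. Integrate along a curve $dx/dt=-b(x)$ started at
a large $x$. The curve goes to infinity, where $\zeta\to0$, and we obtain
\[
\sup_t|\zeta(t,x)|\le C\int_x^\infty\xi^{-1-\delta}E(\xi)\,d\xi .
\]
Suppose that $\zeta=O(x^{-\nu})$ with $\nu>0$. On unit $y$-intervals use
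$\|D^k\zeta\|_\infty\le C\|\zeta\|_\infty^{1-k/n}\|\zeta\|_{C^n}^{k/n}$ with $n$
large. This gives $E=O(x^{-\nu+\delta/2})$, and so $\zeta=O(x^{-\nu-\delta/2})$.
By induction $\zeta$ decays faster than every power. By interpolation so do all
its derivatives.
\end{prf}

The next lemma is the main step.

\begin{lem}\label{l:carl}
In \eqref{e:z}, let $z\in S^{-\infty}$, $M_1\in S^{q-1}$ and $M_0\in S^{p-1}$.
Then $z=0$ and $F=0$ on all of $J$.
\end{lem}

\begin{prf}
\emph{Step 1: change of variable.} Fix $x_1\in J$ and put
$r=1+\int_{x_1}^xa^{-1/2}$. In this proof primes denote $\partial_r$. We have
\[
\cA=\partial_r^2-2B\partial_r,\qquad
B=\frac{\frac12\partial_xa-b}{2\sqrt a}.
\]
For positive $f$ write $[f]=rf'/f$. By \eqref{e:tail}, at infinity
$r\asymp x^{1-q/2}$, $B\asymp x^{p-q/2}$, $r^kB^{(k)}=O(B)$ for all $k$, and
\[
[B]\to\gamma:=\frac{p-q/2}{1-q/2}\in\Big(\frac13,1\Big].
\]
The inequality $\gamma>1/3$ is equivalent to $q<3p-1$.

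Fix $1/3<\gamma_1<\gamma_2<\gamma$. Modify $B$ on a compact set so that $B>0$ and
$[B]\ge\gamma_2$ on $[1,\infty)$, and put
$\cP=\partial_r^2-2B\partial_r-\partial_t$. Let $\|\cdot\|$ be the norm of
$L^2(0,h)$ at fixed $r$, so that $\|z\|\le h\|\zeta\|$ and
$\|z'\|\le h\|\zeta'\|$. We have $M_1/\sqrt a=O(1/r)$ and $M_0=O(B/r)$, and the
same bounds hold for their time derivatives. Hence \eqref{e:zeta} gives
\begin{equation}\label{e:ineq}
\|\cP\zeta\|\le\frac Kr\big(\|\zeta'\|+B\|\zeta\|\big),\qquad r\ge1 .
\end{equation}
The modification of $B$ affects only the constant $K$.

\emph{Step 2: the weight.} For $\tau\ge2$ and $\Lambda\ge1$ define
\[
\Phi'(r)=\frac{\tau r^{\gamma_2}}{1+(r/\Lambda)^{1+\gamma_2}},\qquad
\psi=B+\Phi',\qquad V=\Phi'(2B+\Phi').
\]
Below, the constants $C,c_0>0$ do not depend on $\tau$ or $\Lambda$. We have
$-1\le[\Phi']\le\gamma_2$ and $r^k|\psi^{(k)}|\le C\psi$ for $k\le2$. Since
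$r\Phi'$ is increasing, $r\Phi'\ge\tau/2$.

Given $\tau$, take $\Lambda$ large. For $r\le\sqrt\Lambda$ we then have
$[\Phi']\ge\gamma_1$. For $r\ge\sqrt\Lambda$ the ratio
$\Phi'/B\le\tau r^{\gamma_2}/B$ is as small as we wish. Now $[f_1+f_2]$ is the
average of $[f_1]$ and $[f_2]$ with weights proportional to $f_1$ and $f_2$.
Therefore, for all large $\Lambda$ and all $r\ge1$,
\begin{equation}\label{e:conv}
[\psi]\ge\gamma_1,\qquad[2B+\Phi']\ge\gamma_1,\qquad[V\psi]\ge2\gamma_1-1 .
\end{equation}

\emph{Step 3: the Carleman estimate.} Fix $r_1>1$. Let $\chi(r)$ be smooth, equal
to $0$ near $r=1$ and to $1$ for $r\ge r_1$. Put $\eta=e^\Phi\chi\zeta$ and
$\xi=\psi/(3r)$. Since $e^\Phi$ grows polynomially, $\eta$ and its derivatives
decay rapidly. A direct computation gives
\[
e^\Phi\cP(\chi\zeta)=\cP_1\eta+\cP_2\eta-(\Phi''+\xi)\eta,
\]
where
\[
\cP_1\eta=\eta''+V\eta,\qquad \cP_2\eta=-2\psi\eta'+\xi\eta-\partial_t\eta .
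\]
Double integrals are taken over $[0,h]\times[1,\infty)$. Because
$\eta(0,\cdot)=\eta(h,\cdot)$,
\[
\iint\cP_1\eta\cdot\partial_t\eta
=\tfrac12\iint\partial_t\big(V|\eta|^2-|\eta'|^2\big)=0 .
\]
Integrating the other terms by parts in $r$, we get
\[
\iint\cP_1\eta\cdot\cP_2\eta
=\iint\Big\{(\psi'-\xi)|\eta'|^2
+\big((V\psi)'+\xi V+\tfrac12\xi''\big)|\eta|^2\Big\}.
\]
Put $d_0=\gamma_1-1/3>0$. From \eqref{e:conv}, $V\ge\Phi'\psi$ and
$r\psi\ge r\Phi'\ge\tau/2$, we obtain
\[
\psi'-\xi\ge d_0\frac\psi r\ge\frac{d_0\tau}{2r^2},\qquad
(V\psi)'+\xi V\ge2d_0\frac{V\psi}r\ge d_0\tau\frac{\psi^2}{r^2}.
\]
Moreover $|\xi''|+(\Phi''+\xi)^2\le C\psi^2/r^2$, and
$|\cP_1\eta+\cP_2\eta|^2\ge2\,\cP_1\eta\cdot\cP_2\eta$. So for large $\tau$,
\begin{equation}\label{e:carl}
c_0\tau\,\mathcal E\le\iint e^{2\Phi}|\cP(\chi\zeta)|^2,\qquad
\mathcal E:=\iint\frac{|\eta'|^2+\psi^2|\eta|^2}{r^2}<\infty .
\end{equation}

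\emph{Step 4: conclusion.} For $r\ge r_1$ we have $e^\Phi\zeta'=\eta'-\Phi'\eta$.
By \eqref{e:ineq}, the integral on the right of the inequality \eqref{e:carl} is
at most $C\mathcal E+Ce^{2\Phi(r_1)}$. Thus $\mathcal E\le Ce^{2\Phi(r_1)}$ for
large $\tau$. Let $r_2>r_1$ and take $\Lambda\ge r_2$, so that $\Phi'\ge\tau/2$ on
$[r_1,r_2]$. Then
\[
\int_{r_2}^\infty\frac{B^2}{r^2}\|\zeta\|^2dr\le Ce^{-\tau(r_2-r_1)} .
\]
Letting $\tau\to\infty$ gives $\zeta=0$ for $r\ge r_2$. Since $r_2>r_1>1$ and
$x_1\in J$ were arbitrary, $\zeta=0$ on $[0,h]\times J$. Hence $z=0$ and $F=0$.
\end{prf}

We now reduce the moment equations to \eqref{e:z}. In the next statement,
$\eps=1$ corresponds to two diffusions and $\eps=0$ to an infinitesimal
perturbation of one diffusion. Objects attached to $\tilde X$ carry a tilde.

\begin{prop}\label{p:key}
Let $X,\tilde X$ be admissible, with the same $p$ and $\kappa$ and with
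$\tilde q\le q$, and let $J$ lie in both state spaces. Let $\alpha\in S^q$ and
$\beta\in S^{p-\delta}$ be smooth on $J$, and suppose that on $J$
\[
\cA-\tilde\cA=\eps(\alpha\partial_x^2+\beta\partial_x),\qquad\eps\in\{0,1\}.
\]
Let $U_j$ be smooth on $[0,h]\times J$, of polynomial growth at $+\infty$, with
\begin{equation}\label{e:U}
(\partial_t-\cA)U_j=\beta\tilde u_j'+\alpha\tilde u_j'',\qquad U_j(0,\cdot)=0 .
\end{equation}
Then $\alpha=\beta=0$ on $J$ in each of the following cases:
\begin{enumerate}
\item[(i)] $U_1(h,\cdot)=U_2(h,\cdot)=0$;
\item[(ii)] $U_1(h,\cdot)=0$ and $\beta=\alpha'+\ell\alpha$ (here $U_2$ is not
needed).
\end{enumerate}
\end{prop}

\begin{prf}
The right side of \eqref{e:U} lies in $S^{j+p-1-\delta}$. By Lemma \ref{l:sym},
so does $U_j$.

\emph{Case (i).} Let $\tilde u=(\tilde u_1,\tilde u_2)^T$, and let $R$ be the
matrix with columns $\tilde u',\tilde u''$. It is invertible by Lemma \ref{l:wr}.
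Let $\cS^m$ denote the $2\times2$ matrices whose $(i,j)$ entry lies in
$S^{m+i-j}$. By \eqref{e:asym}, $R\in\cS^0$ and $\det R\to2e^{-3\kappa_0t}$ at
infinity. Hence $R^{-1}\in\cS^0$ and
\[
\Gamma:=R^{-1}R'=\begin{pmatrix}0&\Gamma_{12}\\1&\Gamma_{22}\end{pmatrix}
\in\cS^{-1}.
\]
Differentiating $\partial_t\tilde u=\tilde\cA\tilde u$ once and twice gives
$(\partial_t-\tilde\cA)R=RN$, where
\[
N=\begin{pmatrix}\tilde b'&\tilde b''+2\tilde a'\Gamma_{12}\\
\tilde a'&2\tilde b'+\tilde a''+2\tilde a'\Gamma_{22}\end{pmatrix}.
\]
Define $w$ by $(U_1,U_2)^T=Rw$. Then $w_j\in S^{j+p-1-\delta}$, and $w$ vanishes
at $t=0$ and $t=h$. Using $R''=R(\Gamma^2+\Gamma')$, we rewrite \eqref{e:U} as
\begin{equation}\label{e:w}
\partial_tw=\cA w+2a\Gamma w'+Qw+(\beta,\alpha)^T ,
\end{equation}
where
\[
Q=-N+\eps\beta\Gamma+\eps\alpha(\Gamma^2+\Gamma')
\ \in\ -\begin{pmatrix}\tilde b'&\tilde b''\\0&2\tilde b'\end{pmatrix}
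+\eps\beta\Gamma+\cS^{q-2}.
\]

We first show that $w\in S^{-\infty}$. For this we may restrict to $x>1$. Put
$z_j=x^{-jp}w_j$ and $F=(x^{-p}\beta,x^{-2p}\alpha)^T\in S^{-\delta}$. The
substitution multiplies the $(i,j)$ entry of a coefficient matrix by
$x^{(j-i)p}$, so it takes $\cS^m$ into $S^{m+1-p}$. By \eqref{e:delta}, the terms
in the equation for $z$ have the following orders.
\begin{enumerate}
\item[(1)] The first-order coefficients not contained in $\cA$ come from
$2a\Gamma$ and $2jpa/x$. They lie in $S^{q-p}\subset S^{2p-1-\delta}$.
\item[(2)] The zeroth-order terms which contain $a$, $\tilde a$ or $\alpha$ come
from $\cS^{q-2}$. They lie in $S^{q-1-p}\subset S^{p-1-\delta}$.
\item[(3)] The drifts contribute the diagonal entries $j(pb/x-\tilde b')$. Their
leading terms cancel, so these lie in $S^{p-1-\delta}$.
\item[(4)] The entry $x^p\tilde b''$ lies in $S^{2p-2}$ if $p<1$ and in
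$S^{-\delta}$ if $p=1$. In both cases it lies in $S^{p-1-\delta}$.
\item[(5)] The entries coming from $\eps\beta\Gamma$ lie in $S^{p-1-\delta}$,
except for the $(2,1)$ entry, which equals $\eps F_1$.
\end{enumerate}
Thus, with $e_2=(0,1)^T$ and with $M_1,M_0$ of the orders required in
Lemma \ref{l:decay},
\[
(\partial_t-\cA)z=M_1z'+M_0z+F+\eps F_1z_1e_2 .
\]
To remove the last term, put $\hat z=z-\frac\eps2z_1^2e_2$. Then
\[
(\partial_t-\cA)\hat z=M_1z'+M_0z+F
-\eps\big\{z_1(M_1z'+M_0z)_1-a(z_1')^2\big\}e_2 .
\]
Now $z_1\in S^{-\delta}$, so $z=H\hat z$ with a matrix $H\in S^0$, and
$az_1'\in S^{q-1}\subset S^{2p-1-\delta}$. Substituting $z=H\hat z$ and
$z'=H\hat z'+H'\hat z$, we see that $\hat z$ solves an equation \eqref{e:z} which
satisfies the hypotheses of Lemma \ref{l:decay}. So $\hat z\in S^{-\infty}$, and
hence $w\in S^{-\infty}$.

We return to all of $J$. Let $s(x)$ be smooth and positive, with $s(x)=x$ for
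large $x$. In \eqref{e:w} we have $a\Gamma\in\cS^{q-1}$ and $Q\in\cS^{p-1}$.
Therefore $(w_1,w_2/s)^T$ solves \eqref{e:z} with $M_1\in S^{q-1}$,
$M_0\in S^{p-1}$ and source $(\beta,\alpha/s)^T$. Lemma \ref{l:carl} gives
$\alpha=\beta=0$.

\emph{Case (ii).} The relation $\beta=\alpha'+\ell\alpha$ gives
$\tilde\ell=\ell$. Since $\ell\sim-(\kappa/c)x^{p-q}$, it follows that
$\tilde q=q$ and $\alpha=(\beta-\alpha')/\ell\in S^{q-\delta}$.

As $1+p-q>0$, $\pi$ decays faster than every power, and we may define
$\mathcal Kf=-\pi^{-1}\int_x^\infty\pi f$. This operator maps $S^m$ into
$S^{m+q-p}$. Indeed, the bound on $\mathcal Kf$ follows from l'H\^opital's rule.
The bounds on its derivatives follow by induction from the identity
$(\mathcal Kf)'=\ell\,\mathcal K((f/\ell)')$, which holds for large $x$ by
integration by parts.

Equation \eqref{e:U} now reads
$\pi\,\partial_tU_1=\big(\pi(aU_1'+\alpha\tilde u_1')\big)'$. Hence
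$Y=\mathcal KU_1$ satisfies $Y'+\ell Y=U_1$ and
\[
\partial_tY=a(Y'+\ell Y)'+\alpha\tilde u_1',\qquad Y(0,\cdot)=Y(h,\cdot)=0 .
\]
The function $\omega=\tilde a\tilde u_1'$ is positive by Lemma \ref{l:wr}, and it
solves $\partial_t\omega=\tilde a(\omega'+\ell\omega)'$. Put $z=Y/\omega$ and
$F=\alpha/\tilde a\in S^{-\delta}$. Then $z\in S^{-\delta}$ and
\[
\partial_tz=\cA z+\Big(2a\frac{\omega'}\omega-a'\Big)z'
+\eps F\frac{\partial_t\omega}\omega\,z+F .
\]
The coefficient of $z'$ lies in $S^{q-1}$. Since
$\partial_t\omega/\omega=(\tilde\cA\tilde u_1)'/\tilde u_1'\in S^{p-1}$, the
coefficient of $z$ lies in $S^{p-1-\delta}$. Lemmas \ref{l:decay} and
\ref{l:carl} give $F=0$. So $\alpha=0$ and $\beta=0$.
\end{prf}

We can now prove the main result.

\begin{thm}\label{t:main}
Let $h>0$. Let $X$ and $\tilde X$ be admissible diffusions, with possibly
different constants and exponents in \eqref{e:tail}, and let $J=(x_0,\infty)$ lie
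in both state spaces. Suppose that on $J$ either
\begin{enumerate}
\item[(i)] $\mu=\tilde\mu$ and $v=\tilde v$, or
\item[(ii)] $\mu=\tilde\mu$ and $\pi/\tilde\pi$ is constant.
\end{enumerate}
Then $b=\tilde b$ and $\sigma=\tilde\sigma$ on $J$. In particular, among
admissible diffusions on a given state space, each of $(\mu,v)$ and $(\mu,\pi)$
determines the diffusion.
\end{thm}

\begin{prf}
By \eqref{e:asym}, $\mu$ determines $p$ and $\kappa$. By symmetry we may assume
$\tilde q\le q$, and we choose a common $\delta$. Then
$\beta=b-\tilde b\in S^{p-\delta}$ and $\alpha=a-\tilde a\in S^q$, and
$U_j=u_j-\tilde u_j$ solves \eqref{e:U}. In case (i), $U_1$ and $U_2$ vanish at
$t=h$. In case (ii), $U_1$ vanishes at $t=h$, and $\ell=\tilde\ell$ gives
$\beta=\alpha'+\ell\alpha$. Apply Proposition \ref{p:key} with $\eps=1$.
\end{prf}

\section{Strong consistency and asymptotic normality}\label{s:est}
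Let $X$ be the stationary solution of \eqref{e:sde} with coefficients
$b_\vartheta,\sigma_\vartheta$, where $\vartheta$ belongs to a compact set
$\Theta\subset\RR^d$. We make two assumptions, both of which can be read off from
the coefficients.
\begin{enumerate}
\item[(A1)] For $\vartheta$ in a neighbourhood of $\Theta$ and $x\ge0$, the
functions $b_\vartheta(x)$ and $\sigma_\vartheta(x)>0$ are jointly smooth.
Condition \eqref{e:tail} holds with fixed $p,q,\delta$ and smooth
$\kappa(\vartheta),c(\vartheta)$. The bounds in \eqref{e:tail} hold locally
uniformly in $\vartheta$, for the two remainders and for their first
$\vartheta$-derivatives.
\item[(A2)] The map $\vartheta\mapsto(b_\vartheta,a_\vartheta)$ is one-to-one on
$\Theta$, and its $d$ partial derivatives are linearly independent at each
$\vartheta\in\Theta$.
\end{enumerate}

\noindent\textbf{Construction of the ergodic estimators.}
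\begin{enumerate}
\item[(i)] Put $\varphi(x)=x/(1+x)$. If $q\le p$, one may take $\varphi(x)=x$
instead.
\item[(ii)] For an integer $k$ let
$f(x,y)=(\varphi(x)^iy^j)_{0\le i\le k,\,0\le j\le1}$, and set
\[
g(\vartheta)=\EE_\vartheta f(X_0,X_h),\qquad
\hat g_n=\frac1n\sum_{m=0}^{n-1}f(X_{mh},X_{(m+1)h}).
\]
\item[(iii)] Let $\hat\vartheta_n$ be a measurable minimizer of
$|g(\vartheta)-\hat g_n|$ over $\Theta$.
\end{enumerate}

\begin{lem}\label{l:diff}
Under (A1), $g$ is continuously differentiable. Let a dot denote a directional
derivative in $\vartheta$. Then $\dot u_1$ is smooth on $[0,h]\times(0,\infty)$,
has polynomial growth, and solves \eqref{e:U} with $\tilde u_1=u_1$,
$\alpha=\dot a$ and $\beta=\dot b$.
\end{lem}

\begin{prf}
All bounds here are locally uniform in $\vartheta$. For $t>0$, $u=u_1$ is smooth
up to $x=0$, where $u'=0$. We claim that $|u'|+|u''|\le Ct^{-1/2}$. For large $x$
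this follows from Lemma \ref{l:sym}. For $x$ in a bounded set,
$|\EE_xX_s-x|\le C\sqrt s$. So the oscillation of $u$ is $O(\sqrt t)$ on the part
of $[t/2,t]\times[x-\sqrt t,x+\sqrt t]$ lying over $[0,\infty)$. The interior and
Neumann Schauder estimates on this set prove the claim.

Let $P^\vartheta$ be the transition semigroup. It\^o's formula gives
\[
u^{\vartheta'}(t,\cdot)-u^\vartheta(t,\cdot)=\int_0^tP^{\vartheta'}_{t-s}
(\cA_{\vartheta'}-\cA_\vartheta)u^\vartheta(s,\cdot)\,ds .
\]
The coefficients are locally Lipschitz and grow at most linearly. Hence $X_t$ is
continuous in probability in $\vartheta$, and each of its moments is polynomially
bounded in the starting point. Dominated convergence yields
\[
\dot u(t,\cdot)=\int_0^tP^\vartheta_{t-s}(\dot bu'+\dot au'')(s,\cdot)\,ds,
\qquad|\dot u|\le C\sqrt t\,(1+x^2).
\]
By the Schauder estimates, $u'$ and $u''$ are continuous in $(\vartheta,x)$ for
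$t>0$, so $\dot u$ is continuous in $\vartheta$. The same estimates show that the
difference quotients converge in $C^\infty_{\rm loc}([0,h]\times(0,\infty))$, which
gives \eqref{e:U}. Finally, the normalized invariant density satisfies
\begin{equation}\label{e:pi}
\pi+|\dot\pi|\le C\exp(-x^{1+p-q}/C).
\end{equation}
So the components $\int\varphi^i\pi$ and $\int\varphi^i\mu\pi$ of $g$ can be
differentiated under the integral sign.
\end{prf}

\begin{thm}\label{t:est}
Assume (A1) and (A2), and fix any $h>0$. There is $k_0$, depending only on the
model and on $h$, such that for $k\ge k_0$:
\begin{enumerate}
\item[(i)] $g$ is one-to-one on $\Theta$, and its Jacobian $G$ has rank $d$ at
every point of $\Theta$;
\item[(ii)] $\hat\vartheta_n$ converges almost surely to the true value
$\vartheta$;
\item[(iii)] if $\vartheta$ is an interior point of $\Theta$, then
\[
\sqrt n(\hat\vartheta_n-\vartheta)\Rightarrow
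N\big(0,(G^TG)^{-1}G^T\Sigma G(G^TG)^{-1}\big),
\]
where $\Sigma=\lim_nn\,\mathrm{Cov}(\hat g_n)$.
\end{enumerate}
\end{thm}

\begin{prf}
(i) A signed measure with the tail bound \eqref{e:pi} is determined by its
integrals against the powers of $\varphi$. For $\varphi=x/(1+x)$ this is the
Weierstrass theorem. For $\varphi=x$ and $q\le p$ it holds because the measure has
an exponential moment. So the components of $g$, taken for all $k$, determine
$\pi$ and $\mu$. By Theorem \ref{t:main} and (A2), they separate the points of
$\Theta$.

Suppose that all these components have derivative zero in some direction. Then
$\dot\pi=0$ and $\dot\mu=0$. The first identity gives
$\dot b=\dot a'+\ell\dot a$. By Lemmas \ref{l:diff} and \ref{l:sym},
\[
\dot\mu+\dot\kappa he^{-\kappa_0h}x^p\in S^{p-\delta},
\]
so $\dot\kappa=0$ and $\dot b\in S^{p-\delta}$. Proposition \ref{p:key}(ii) with
$\eps=0$ gives $\dot a=\dot b=0$, and by (A2) the direction is zero.

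Thus at each point $G$ has rank $d$ for some finite $k$. By continuity and
compactness one $k$ serves for all of $\Theta$. For this $k$ there is
$\epsilon>0$ such that $g$ separates any two distinct points of $\Theta$ at
distance less than $\epsilon$. The pairs at distance at least $\epsilon$ form a
compact set, and each of them has a neighbourhood on which a single component
separates. Finitely many further components therefore suffice.

(ii) In the variable $r$ used for Lemma \ref{l:carl}, $-\cA$ is unitarily
equivalent to $-\partial_r^2+B^2-\partial_rB$ with a Robin boundary condition.
The potential tends to infinity, so the spectrum is discrete. The eigenvalue $0$
is simple, so there is a spectral gap. Consequently the stationary chain
$(X_{mh},X_{(m+1)h})$ is ergodic, and $\hat g_n\to g(\vartheta)$ almost surely.
Now $|g(\hat\vartheta_n)-g(\vartheta)|\le2|\hat g_n-g(\vartheta)|$, and $g^{-1}$
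is continuous on $g(\Theta)$ by (i).

(iii) By \eqref{e:pi}, $f(X_0,X_h)$ is square integrable. By the spectral gap, the
Poisson equation for $f-g(\vartheta)$ has a square integrable solution. The
central limit theorem of Gordin and Lif\v sic \cite{GL} then gives
$\sqrt n(\hat g_n-g(\vartheta))\Rightarrow N(0,\Sigma)$. For large $n$,
\[
G(\hat\vartheta_n)^T\big(g(\hat\vartheta_n)-\hat g_n\big)=0,\qquad
g(\hat\vartheta_n)-g(\vartheta)=(G+o(1))(\hat\vartheta_n-\vartheta).
\]
Since $G^TG$ is invertible, the assertion follows.
\end{prf}

\begin{rmk}
The proof gives no explicit bound on $k_0$. With infinitely many moments one
obtains consistency without a parametric model. Fix $p,q,\delta$, compact ranges
in $(0,\infty)$ for $\kappa$ and $c$, the constants in the bounds \eqref{e:tail}
on $[1,\infty)$, bounds for all derivatives of $a,b$ on $[0,1]$, and a positive
continuous lower bound for $a$. The resulting class of pairs $(b,\sigma)$ is
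compact in $C^\infty_{\rm loc}[0,\infty)$. For $\varphi=x/(1+x)$, the moments
$g_{ij}=\EE\varphi(X_0)^iX_h^j$ are continuous on this class, and they separate
its points by Theorem \ref{t:main}. Since $0\le\hat g_{n,ij}\le\hat g_{n,0j}$,
the criterion $\sum_{i\ge0,\,j\le1}2^{-i}|g_{ij}-\hat g_{n,ij}|$ tends to zero
almost surely at the true pair. Its minimizer therefore converges to
$(b,\sigma)$ in $C^\infty_{\rm loc}$ almost surely.
\end{rmk}

\section{Examples}\label{s:ex}
\begin{exa}
For $p=1$, condition \eqref{e:tail} allows every $q<2$. Theorem \ref{t:main} thus
covers the ROU and Ornstein--Uhlenbeck processes, the square-root process under
Feller's condition, and $dX=\kappa(\theta-X)dt+\sigma X^\gamma dW$ with $\theta>0$
and $1/2<\gamma<1$. It also covers all smooth modifications of their coefficients
on compact subsets of the state space, however large, that keep $\sigma>0$. For
constant $\sigma$ it allows $1/3<p\le1$. The function $\mu$ alone is not enough,
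since for the unreflected Ornstein--Uhlenbeck process it does not depend on
$\sigma$.
\end{exa}

\begin{exa}
For the ROU process the three moments of \cite{HX} always suffice, for an
elementary reason. When the invariant law is fixed, the generator is $\sigma^2$
times a fixed self-adjoint operator. Let $-\lambda_i<0$ be its nonzero
eigenvalues, and let $c_i$ be the corresponding coefficients of the function $x$.
Then
\[
\EE X_0X_h=(\EE X_0)^2+\sum_{i\ge1}c_i^2e^{-\lambda_i\sigma^2h},
\]
which has a strictly negative derivative in $\sigma$. This verifies the proviso in
\cite{HX}. The argument depends on the time scale being the only unknown left once
$\pi$ is given.
\end{exa}

\begin{exa}
The strict inequality $q<3p-1$ cannot be relaxed to $q\le3p-1$ in
Proposition \ref{p:key}. Take $b=-\kappa x$ and $a=cx^2$ on $(0,\infty)$, so that
$p=1$ and $q=2$. Then $u_1=e^{-\kappa t}x$ and $u_2=e^{\lambda t}x^2$, where
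$\lambda=2c-2\kappa$. Choose a large $\omega>0$ with $e^{i\omega h}=1$. The
equation $cs(s-1)-\kappa s=\lambda+i\omega$ has a root $s$ with negative real
part. Put
\[
\beta=0,\qquad\alpha=\operatorname{Re}x^s,\qquad U_1=0,\qquad
U_2=2e^{\lambda t}\operatorname{Re}\Big(\frac{e^{i\omega t}-1}{i\omega}\,x^s\Big).
\]
These functions solve \eqref{e:U} with $\eps=0$, and $U_1,U_2$ vanish at $t=h$,
although $\alpha\ne0$. The example concerns the linearized problem only. It does
not decide whether Theorem \ref{t:main} holds at this boundary.
\end{exa}

\end{document}
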